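# ON THE EXISTENCE OF APPROXIMATION METHODS THAT CONVERGE WITH PROBABILITY ONE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Suppose that an observation made at the level $x$ has an unknown law $H_x$, and that some characteristic $M(x)$ of this law passes a given value $\alpha$ at an unknown point $\theta$. An approximation method chooses levels $x_1,x_2,\dots$ in turn, with the aim that the levels themselves tend to $\theta$.

When $M(x)$ is the mean, the recursion of Robbins and Monro [1] converges in probability. Blum [2] proved convergence with probability one under four conditions:

**A.** $M$ grows at most linearly.

**B.** The variances of the laws $H_x$ are bounded.

**C.** $M(x)-\alpha$ has the sign of $x-\theta$ for $x\ne\theta$.

**D.** $|M(x)-\alpha|$ is bounded away from zero on compact sets not containing $\theta$.

He also treated the search for a maximum, and he handled the median by replacing each observation with a sign. Later work weakens the moment condition and gives counterexamples for the recursion itself; see [3] and its references.

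We ask what can be achieved by any method at all. Call a method a *$k$-method* if it takes at most $k$ observations at any one level, where $1\le k\le\infty$. As in [2], $H_x$ is measurable in $x$ but need not be continuous, and our counterexamples use this freedom. The results are as follows.

1. Suppose that $H_x$ lies in one given class of laws for $x<\theta$ and in another for $x>\theta$, both dominated by a $\sigma$-finite measure. A $k$-method converging with probability one exists if and only if each single law of either class can be separated from the whole other class by the expectation of a bounded function of at most $k$ observations (Theorem 1). For finite $k$, a rate of convergence, however slow, can be guaranteed if and only if one such function separates the two classes with a positive margin (Theorem 2). In that case Blum's theorem already applies to the transformed observations.

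2. For the root of the mean, A and D can be dropped, and B can be replaced by a bound on any prescribed superlinear moment of the errors. With a bound on the first absolute moment only, convergence in probability is attainable, but no method always converges with probability one, even if $M(x)=x-\theta$ and each $H_x$ has all moments (Theorem 3). Thus the passage from convergence in probability to convergence with probability one can be impossible, whatever method is used.

3. For every weakly continuous characteristic, a randomized method with two observations per level suffices (Theorem 4). Among affine equivariant characteristics defined on all laws with positive densities, the median is the only one for which one observation per level suffices (Theorem 5). For trimmed means, no bounded number of observations per level guarantees any rate (Theorem 6).

Several ideas are borrowed. Separation conditions of this kind arise in testing from a single population, in the work of Kraft [4] and of Hoeffding and Wolfowitz [5]. Rare large observations are the device of Bahadur and Savage [6]. Frazier, Henderson and Waeber [7] use tests of power one for root finding, with unlimited replication. Barber [8] uses the inability of unreplicated data to tell a law from a mixture. Azriel, Mandel and Rinott [9] prove an impossibility theorem for almost sure convergence of designs on a finite set of doses. Characteristics that are roots of an expected score are studied in [10], and scores of several observations in [11]. To my knowledge, the criteria below and their consequences for arbitrary sequential methods are new.

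## 2. Approximation of the boundary between two classes of laws

A *family* assigns to each real $x$ a law $H_x$ on the line, with $H_x(B)$ a Borel function of $x$ for every Borel set $B$. A *method* is a sequence of Borel rules
$$x_n=f_n(\omega,y_1,\dots,y_{n-1}),$$
where $\omega$ is uniform on $[0,1]$. Given $\omega$ and the earlier observations, $y_n$ has law $H_{x_n}$. The method is *nonrandomized* if the rules ignore $\omega$. It is a $k$-method if no run uses any level more than $k$ times; $k=\infty$ imposes no restriction. For example, Blum's sign recursion $x_{n+1}=x_n\pm a_n$ is a nonrandomized 1-method when the $a_n$ are rationally independent.

A *$k$-statistic* is a bounded Borel function $g$ of $j$ observations, where $j$ is finite and $j\le k$. We write $g[P]=\int g\,dP^j$. This is a continuous function of $P$ in the variation distance $\sup_B|P(B)-Q(B)|$.

Let $\mathcal P_-$ and $\mathcal P_+$ be disjoint nonempty classes of laws. A family is *admissible with root $\theta$* if $H_x\in\mathcal P_-$ for $x<\theta$ and $H_x\in\mathcal P_+$ for $x>\theta$. Consider the condition

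**S$_k$.** For each $P$ in either class there is a $k$-statistic $g$ such that $g[P]>0$ and $g[Q]\le0$ for all $Q$ in the other class.

The statistic may depend on $P$, and the law may change from each level to the next. The first lemma shows that measurability nevertheless allows evidence from different levels to be pooled.

**Lemma 1.** *Let $g_1,g_2,\dots$ and $h_1,h_2,\dots$ be $k$-statistics. There is a $k$-method for which $x_n\to\theta$ with probability one whenever the family and $\theta$ satisfy the following.*

(a) *For all sufficiently large $i$, we have $g_i[H_x]\le0$ for all $x<\theta$ and $h_i[H_x]\le0$ for all $x>\theta$.*

(b) *If $x>\theta$, then $g_i[H_x]>0$ for infinitely many $i$. If $x<\theta$, then $h_i[H_x]>0$ for infinitely many $i$.*

**Proof.** Rescale each statistic to take values in $[-1,1]$. The method works in stages, starting with $z_1=0$. At stage $m$ put $J=(z_m-1/m,\,z_m+1/m)$. Enumerate all pairs $(f,I)$ in which $f$ is a term of index $i\ge m$ from one of the two lists, and $I\subset J$ is a nonempty open interval with rational endpoints.

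A *trial* of $(f,I)$ draws a level uniformly from $I$, takes there as many observations as $f$ requires, and evaluates $f$. On the null event that the level has occurred before, we substitute an unused one. The trials of a pair are independent and identically distributed, with mean
$$\frac1{|I|}\int_I f[H_x]\,dx. \tag{2.1}$$

Perform trials in an order in which every pair recurs infinitely often. End the stage as soon as, for some $l$ and $t$, the sum of the first $t$ trials of the $l$th pair exceeds
$$\sqrt{2t\log(2^{m+l}t^2)}. \tag{2.2}$$
Put $z_{m+1}=z_m-1/m$ if that pair comes from the list of the $g_i$, and $z_{m+1}=z_m+1/m$ otherwise.

Each stage ends with probability one. Indeed, by (b), one of the countably many statistics in use has $f[H_x]>0$ on a subset of $J$ of positive measure. By Lebesgue's differentiation theorem, (2.1) is positive for some $I$. Since (2.2) is $o(t)$, the strong law of large numbers gives the assertion.

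Now let $m$ be so large that (a) holds for all $i\ge m$. If $z_m\le\theta-1/m$, every pair $(g_i,I)$ has nonpositive mean. By Hoeffding's inequality, the conditional probability of a move to the left is at most
$$\sum_{l,t\ge1}2^{-m-l}t^{-2}<2^{1-m}.$$
The case $z_m\ge\theta+1/m$ is symmetric. By the Borel–Cantelli lemma, with probability one the distances $d_m=|z_m-\theta|$ eventually satisfy
$$d_{m+1}\le\max(d_m-1/m,\ 2/m). \tag{2.3}$$
Since $\sum1/m=\infty$, we have $d_m\le3/m$ for arbitrarily large $m$, and (2.3) preserves this inequality for $m\ge2$. Hence, for all large $m$, every level used at stage $m$ is within $4/m$ of $\theta$. ∎

The next lemma is the main obstruction. A method that converges with probability one eventually abandons each region away from its limit, and we alter the family on these regions one at a time.

**Lemma 2.** *Let $P$ be a law and $\mathcal Q$ a class of laws such that*
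$$\sup_{Q\in\mathcal Q}g[Q]\ge g[P]\quad\text{for every $k$-statistic } g. \tag{2.4}$$
*Fix $Q_0\in\mathcal Q$, and let $H^0_x=Q_0$ for $x\le0$ and $H^0_x=P$ for $x>0$. Suppose that a $k$-method converges to $0$ with probability one under $H^0$. Then for every $\epsilon>0$ there is a family $H$, with $H_x\in\mathcal Q$ for $x\le1$ and $H_x=P$ for $x>1$, under which*
$$\Pr\{x_n\to0\}\ge1-\epsilon.$$

**Proof.** Choose positive integers $n_j$ such that, under $H^0$, with probability at least $1-\epsilon/4$,
$$|x_n|\le2^{-j}\quad\text{for all } j\ge1 \text{ and all } n>n_j. \tag{2.5}$$

We divide $(0,1]$ into *cells* and give each cell a finite *quota*. If $k=\infty$, each interval $(2^{-j},2^{1-j}]$ is one cell, with quota $n_j$. If $k$ is finite, divide this interval into finitely many cells, each with quota $k$. Make them so short that, under $H^0$, the probability that one of them contains two distinct levels among $x_1,\dots,x_{n_j}$ is at most $\epsilon2^{-j-2}$. This is possible because finitely many distinct numbers have a positive least spacing.

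Let $A$ be the event that (2.5) holds and no cell receives more observations than its quota. Then $\Pr_{H^0}(A)\ge1-\epsilon/2$.

Enumerate the cells as $C_1,C_2,\dots$. We obtain $H^i$ from $H^{i-1}$ by changing it on $C_i$ alone. Let $q$ be the quota of $C_i$. Run the method with the observations outside $C_i$ drawn from $H^{i-1}$, and with the successive observations inside $C_i$ read from a list $w_1,\dots,w_q$. If another entry is requested, $A$ has failed. Let $g(w_1,\dots,w_q)$ be the probability of $A$ in this experiment.

Then $g$ is a $k$-statistic. If one law $R$ is placed on all of $C_i$, the probability of $A$ is $g[R]$. In particular $g[P]=\Pr_{H^{i-1}}(A)$. By (2.4) we can place a law $Q_i\in\mathcal Q$ on $C_i$ so that
$$\Pr\nolimits_{H^i}(A)\ge\Pr\nolimits_{H^{i-1}}(A)-\epsilon2^{-i-1}.$$
Thus $\Pr_{H^i}(A)\ge1-\epsilon$ for every $i$.

Let $H$ be the family with all these changes made. Let $A_N$ be the event that $x_1,\dots,x_N$ violate none of the requirements defining $A$. Runs under $H$ and $H^i$ can be coupled to agree until a cell of index greater than $i$ is visited. Under $H$, the probability of such a visit by time $N$ tends to zero as $i\to\infty$. Therefore
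$$\Pr\nolimits_H(A_N)=\lim_i\Pr\nolimits_{H^i}(A_N)\ge1-\epsilon.$$
The events $A_N$ decrease to $A$, and $x_n\to0$ on $A$. ∎

The family just constructed is piecewise constant, and its pieces accumulate at only one point.

**Theorem 1.** *Let $1\le k\le\infty$. If some $k$-method converges to the root with probability one for every admissible family, then* S$_k$ *holds. The converse is true if the two classes are dominated by a $\sigma$-finite measure.*

**Proof.** Suppose that such a method exists and that S$_k$ fails at $P\in\mathcal P_+$. Since constants may be subtracted from statistics, (2.4) holds with $\mathcal Q=\mathcal P_-$. Lemma 2 then gives an admissible family with root $1$ under which $x_n\to0$ with positive probability, a contradiction. Failure at a law of $\mathcal P_-$ is excluded by reflecting the levels.

Conversely, a dominated class of laws on the line is separable in variation. Under S$_k$, the open sets $\{P:g[P]>0\}$, for $k$-statistics $g$ with $g[Q]\le0$ on $\mathcal P_-$, cover $\mathcal P_+$. Take a countable subcover, and list each of its statistics infinitely often as $g_1,g_2,\dots$. Choose the $h_i$ symmetrically and apply Lemma 1. ∎

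**Example.** Every integer $k\ge2$ occurs as the least number of observations needed per level. We use the polynomial construction familiar from Shamir's secret sharing [12].

Let $P$ be the uniform product law on $\prod_q\mathbb F_q^2$, where $q=4,4^2,4^3,\dots$. This space can be coded as a Borel subset of the line. For a polynomial $f$ over $\mathbb F_q$ of degree at most $k-2$, let $Q_{q,f}$ be $P$ conditioned on the coordinate indexed by $q$ lying on the graph of $f$. Put $\mathcal P_+=\{P\}$, and let $\mathcal P_-$ consist of all the $Q_{q,f}$. Both classes are dominated by $P$.

A uniformly chosen $f$ has independent uniform values at any $k-1$ distinct arguments. Hence the average over $f$ of $Q_{q,f}^{k-1}$ is within $k^2/q$ of $P^{k-1}$, and S$_{k-1}$ fails.

On the other hand, consider the event that, for some $q$, the corresponding coordinates of $k$ observations lie on one such graph. It has probability one under each $Q_{q,f}$, and probability at most $\sum_q q^{k-1}q^{-k}=1/3$ under $P$. Each $Q_{q,f}$ is separated from $P$ by one observation. Thus S$_k$ holds.

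## 3. Rates of convergence and the need for randomization

Let $k$ be finite. The uniform version of S$_k$ is

**U$_k$.** There is a $k$-statistic $g$ with $g[P]\ge1$ on $\mathcal P_+$ and $g[Q]\le-1$ on $\mathcal P_-$.

Under U$_k$, the transformed observation $g(y_1,\dots,y_k)$ satisfies A–D with $\alpha=0$, so Blum's theorem applies to it. We show that every case of Theorem 1 beyond this one entails arbitrarily slow convergence.

**Theorem 2.** *Let $k$ be finite and let the classes be dominated by a $\sigma$-finite measure. The following are equivalent.*

(a) U$_k$ *holds.*

(b) *There are a $k$-method and positive numbers $\epsilon_n\to0$ such that, for every admissible family, $|x_n-\theta|=O(\epsilon_n)$ with probability one. The implied constant may depend on the family and on the run.*

*If all the laws are carried by one countable set, these are also equivalent to:*

(c) *Some nonrandomized $k$-method converges to the root with probability one for every admissible family.*

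**Proof.** Assume (a), and modify stage $m$ of Lemma 1 as follows. Evaluate $g$ at each of the first $m$ unused rational levels in $J$, in a fixed enumeration of the rationals. Move left if the sum is positive, and right otherwise. When $d_m\ge1/m$, Hoeffding's inequality bounds the probability of a wrong move by $\exp(-m/(2\|g\|_\infty^2))$. So (2.3) again holds eventually. Stage $m$ ends by time $km^2$, whence $|x_n-\theta|=O(n^{-1/2})$. This proves (b) and (c).

Now suppose that (a) fails, and let $\nu$ dominate the classes. The convex hulls of $\{P^k:P\in\mathcal P_+\}$ and $\{Q^k:Q\in\mathcal P_-\}$ are at distance zero in $L^1(\nu^k)$. Otherwise the Hahn–Banach theorem would give U$_k$, as in [4]. Hence there are finitely supported distributions $\mu_\pm$ on $\mathcal P_\pm$ for which the laws
$$W_\pm=\int R^k\,d\mu_\pm(R) \tag{3.1}$$
are as close in variation as we please. Fix $P_0\in\mathcal P_+$ and $Q_0\in\mathcal P_-$. In both constructions below, $H_x=Q_0$ for $x\le0$ and $H_x=P_0$ for $x\ge1$.

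*Failure of* (b). Let a $k$-method and $\{\epsilon_n\}$ be given, and put $\eta=1/18$. We construct nested open intervals $I_j$, starting with $I_1=(0,1)$. At step $j$ the family is already defined outside $I_j=(l,r)$, with values in $\mathcal P_-$ on the left and in $\mathcal P_+$ on the right. Choose $n=n_j$, larger than its predecessor, with $j\epsilon_n\le|I_j|/3$. Then choose $\mu_\pm$ so that the laws (3.1) are within $\eta/n$.

Consider two auxiliary experiments, labelled $+$ and $-$. Outside $I_j$ both use the family already defined. Each new level in $I_j$ is given a law drawn independently from $\mu_\pm$, which it keeps. Equivalently, it is given a list of $k$ potential observations with law $W_\pm$. The experiments can therefore be coupled so that $x_1,\dots,x_n$ agree, except with probability at most $\eta$.

Let $c$ be the midpoint of $I_j$. At least one of $\Pr_+\{x_n\ge c\}$ and $\Pr_-\{x_n\le c\}$ is at least $\frac12-\eta$. Assume that the first is; the other case is the mirror image.

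Choose $h<|I_j|/6$ so small that, in experiment $+$, the gap $(l,l+h)$ is visited by time $n$ with probability less than $\eta$. Divide $[l+h,r)$ into finitely many cells, so short that two distinct levels among the first $n$ share a cell with probability less than $\eta$. Assign to these cells independent laws drawn from $\mu_+$. The resulting experiment agrees with experiment $+$ until the gap is visited or two distinct levels share a cell. Consequently, for some fixed assignment,
$$\Pr\{x_n\ge c,\ \text{and } x_1,\dots,x_n \text{ avoid the gap}\}\ge\tfrac12-3\eta=\tfrac13. \tag{3.2}$$
This probability does not depend on the laws later placed in the gap. Keep that assignment, let $I_{j+1}$ be the open middle third of the gap, and fill its left and right thirds with $Q_0$ and $P_0$.

The intervals $I_j$ shrink to a point $\theta$. With $H_\theta=P_0$ we obtain an admissible family with root $\theta$. On the event in (3.2),
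$$|x_{n_j}-\theta|\ge|I_j|/3\ge j\epsilon_{n_j}.$$
With probability at least $1/3$ this happens for infinitely many $j$. Thus (b) fails.

*Failure of* (c). With observations in a countable set, a nonrandomized method can reach only countably many levels. List those in $(0,1)$ as $t_1,t_2,\dots$. For each $i$ choose $\mu^i_\pm$ so that the laws (3.1) are within $2^{-i-1}$.

Form one random family by drawing the $H_{t_i}$ independently from $\mu_+^i$ and using $P_0$ elsewhere in $(0,1)$. Form another from $\mu_-^i$ and $Q_0$. Every realization of the first is admissible with root $0$, and every realization of the second is admissible with root $1$. Coupling the lists of $k$ observations at each $t_i$ makes the two entire sequences of levels agree with probability at least $1/2$. They cannot converge with probability one to $0$ and to $1$ respectively. ∎

## 4. Approximation of the root or maximum of a regression function

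In this section each $H_x$ has a finite mean $M(x)$, and we take $\alpha=0$.

**Theorem 3.** (i) *Let $\Phi\ge0$ be a Borel function with $\Phi(t)/t\to\infty$ as $t\to\infty$. There is a 1-method, depending only on $\Phi$, that converges to $\theta$ with probability one whenever* C *holds and*
$$\sup_x\int\Phi(|y-M(x)|)\,dH_x(y)<\infty. \tag{4.1}$$

(ii) *Let $M_0(x)$ be either $x$ or $-|x|$. For every method there are a number $\theta$ and a family with*
$$M(x)=M_0(x-\theta),\qquad \sup_x\int|y-M(x)|\,dH_x(y)\le1,$$
*for which $\Pr\{x_n\to\theta\}<1$. Each $H_x$ can be taken to be a mixture of at most two normal laws of variance one.*

(iii) *There is a method that converges to $\theta$ in probability whenever* C *holds.*

The first choice of $M_0$ in (ii) satisfies A, C and D. The second satisfies the conditions on $M$ in Blum's theorem on maxima. In neither problem can any method make do with finite variances in place of B.

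**Proof.** (i) Let $c_i(y)=\max(-i,\min(y,i))$ and $\eta_i=\sup_{t\ge i}t/\Phi(t)$. Then $\eta_i\to0$, and we discard the finitely many indices for which $\eta_i$ is infinite. Put
$$g_i=c_i-\sqrt{\eta_i},\qquad h_i=-c_i-\sqrt{\eta_i}.$$
Let $K$ be the supremum in (4.1). If $M(x)<0$ and $e=y-M(x)$, then
$$E\,c_i(y)\le E\,c_i(e)\le E\big(|e|\,1_{\{|e|>i\}}\big)\le K\eta_i.$$
Thus $g_i[H_x]\le0$ for all $x<\theta$ once $K\sqrt{\eta_i}\le1$. If $x>\theta$, then $g_i[H_x]\to M(x)>0$. The $h_i$ behave symmetrically, so Lemma 1 applies.

(ii) Suppose that some method converges for all the families described. Consider first the normal families $H_x=N(M_0(x-t),1)$. For each $n$, the laws of $(\omega,y_1,\dots,y_n)$ for different $t$ are mutually absolutely continuous. The atoms of $x_1,x_2,\dots$ therefore form a countable set that does not depend on $t$. Fix $t$ outside this set.

Under the corresponding normal family, with probability one, $x_n\to t$ and no $x_n$ equals $t$. Put $S_0=\{|x-t|>1\}$ and $S_j=\{2^{-j}<|x-t|\le2^{1-j}\}$ for $j\ge1$. The number $V_j$ of visits to $S_j$ is finite with probability one. Choose $p_j\in(0,1)$ so that
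$$E\min(1,p_jV_j)\le2^{-j-2}. \tag{4.2}$$
Let $p(x)=p_j$ on $S_j$, and $p(t)=1$.

Put $\theta=t+1/10$ and $\Delta(x)=M_0(x-\theta)-M_0(x-t)$, so that $|\Delta|\le1/10$. Define a new family by
$$y=M_0(x-t)+Z+\Delta(x)B/p(x),$$
where $Z$ is standard normal and $B$ is an independent indicator with mean $p(x)$. Its regression function is $M_0(x-\theta)$. Its mean absolute error is at most $\sqrt{2/\pi}+2/10<1$.

Run the method under the normal family, and toss the appropriate coin $B$ at each step. By (4.2), the probability that any coin shows 1 is at most $1/2$. If none does, the run coincides with a run under the new family. Hence, under the new family, $x_n\to t\ne\theta$ with probability at least $1/2$. This is a contradiction.

(iii) Declare time $n$ exploratory with probability $1/n$, independently of everything else. With probability one there are infinitely many such times. At these times run through a list of levels containing every rational infinitely often. Mark a rational with a plus if it has exploratory observations and their current average is positive, and with a minus otherwise. By the strong law, each rational other than $\theta$ eventually keeps its correct mark.

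Enumerate the rationals as $q_1,q_2,\dots$. At time $n$ take the largest $m\le n$ such that, among $q_1,\dots,q_m$, every minus lies to the left of every plus. Let $t_n$ be a point separating these minuses from these pluses, chosen by a fixed rule. For each fixed $m_0$, eventually $m\ge m_0$ and the marks of those $q_1,\dots,q_{m_0}$ other than $\theta$ are correct. Hence $t_n\to\theta$ with probability one. At nonexploratory times take $x_n=t_n$. Then $\Pr\{x_n\ne t_n\}\le1/n$. ∎

## 5. Characteristics other than the mean and the median

Let $T$ be a real function on a class $\mathcal P$ of laws. For a family with values in $\mathcal P$, put $M(x)=T(H_x)$. Call $T$ *$k$-approximable* if, for every $\alpha$, some $k$-method converges to $\theta$ with probability one for all such families satisfying C and D.

**Lemma 3.** *Let $T$ be $k$-approximable. If $T(P)>\beta$, there is a $k$-statistic $g$ with $g[P]>0$ and $g[Q]\le0$ whenever $T(Q)\le\beta$. The same holds for $-T$. In particular, $T$ is continuous in variation.*

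**Proof.** We may assume that $\mathcal Q=\{T\le\beta\}$ is nonempty. If no such $g$ exists, (2.4) holds. For $\beta<\alpha<T(P)$, both families in Lemma 2 satisfy C and D, with roots $0$ and $1$. This contradicts approximability. Reflection of the levels gives the assertion for $-T$. It follows that $\{T>\beta\}$ and $\{T<\beta\}$ are open in $\mathcal P$. ∎

**Theorem 4.** *If $T$ is weakly continuous on $\mathcal P$, then it is 2-approximable, and condition* D *is not needed. If the laws in $\mathcal P$ are carried by the integers, then weak continuity, 2-approximability and $\infty$-approximability are equivalent.*

**Proof.** Choose continuous functions $f_i$ with $|f_i|\le1$ such that
$$\rho(P,Q)^2=\sum_i2^{-i}\big(f_i[P]-f_i[Q]\big)^2$$
defines a metric $\rho$ for weak convergence. If $T(P)>\alpha$, there is an $r>0$ with $\rho(P,Q)\ge r$ whenever $T(Q)<\alpha$. Put
$$g(y,y')=r^2-\sum_i2^{-i}\big(f_i(y)-f_i[P]\big)\big(f_i(y')-f_i[P]\big).$$
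Then $g[Q]=r^2-\rho(P,Q)^2$. This is positive on an open ball about $P$ and nonpositive on $\{T<\alpha\}$. The weak topology has a countable base, so countably many of these balls cover $\{T>\alpha\}$. List each corresponding statistic infinitely often, do the same on the other side, and apply Lemma 1.

For laws on the integers, weak convergence and convergence in variation coincide. The last assertion therefore follows from Lemma 3. ∎

We next show that, with one observation per level, Blum's device of a bounded transformation reaches every characteristic on positive densities that any method can reach.

**Theorem 5.** *Let $\mathcal P$ consist of all laws with an almost everywhere positive Lebesgue density. A function $T$ on $\mathcal P$ is 1-approximable if and only if, for every $\alpha$, there is a bounded Borel function $\psi$ such that*
$$\psi[P]>0\ \text{ when } T(P)>\alpha,\qquad \psi[P]<0\ \text{ when } T(P)<\alpha. \tag{5.1}$$
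*If $T$ is equivariant under all maps $y\mapsto ay+b$ with $a>0$, this happens exactly when $T$ is a quantile of a fixed order. If $T$ is equivariant for all $a\ne0$, it happens exactly when $T$ is the median.*

**Proof.** Given (5.1), apply Lemma 1 with $g_i=\psi$ and $h_i=-\psi$.

Conversely, let $T$ be 1-approximable. By Lemma 3, each set $\{T\le\beta\}$ or $\{T\ge\beta\}$ is an intersection of $\mathcal P$ with half-spaces, and so is convex. Hence $U=\{T>\alpha\}$ and $V=\{T<\alpha\}$ are convex, being increasing unions of such sets. They are open in $\mathcal P$ and have convex complements. If either is empty, a constant $\psi$ will do. Otherwise we use a separation argument of the kind found in [10].

Identify laws with their densities, and fix $P_+\in U$ and $P_-\in V$. For some $\epsilon>0$ and all $R,R'\in\mathcal P$,
$$(1-\epsilon)P_++\epsilon R\in U,\qquad(1-\epsilon)P_-+\epsilon R'\in V.$$
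Every $f\in L^1$ with integral zero and norm less than 2 has the form $R-R'$: add the same suitable positive function to its positive and negative parts. Thus the convex set of differences $U-(\mathcal P\setminus U)$ has an interior point in the space of integrable functions with integral zero. It does not contain $0$.

The Hahn–Banach theorem now gives a bounded function $\psi_1$, not almost everywhere constant, such that after subtraction of a constant we have $\psi_1[P]\ge0$ on $U$ and $\psi_1[P]\le0$ off $U$. Since every $P\in\mathcal P$ has a positive density, $\psi_1[P]>\operatorname{ess\,inf}\psi_1$. Hence
$$\text{for each } P\in\mathcal P \text{ there is an } R\in\mathcal P \text{ with } \psi_1[R]<\psi_1[P]. \tag{5.2}$$
If $P\in U$, a small move towards $R$ stays in $U$, and so $\psi_1[P]>0$. Therefore $U=\{P:\psi_1[P]>0\}$. Similarly $V=\{P:\psi_2[P]<0\}$ for some bounded $\psi_2$. The sum $\psi=\psi_1+\psi_2$ satisfies (5.1).

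Suppose in addition that $T$ is equivariant for $a>0$, and take $\alpha=0$. By translation, both $U$ and $V$ are nonempty. Fix $a>0$, and consider
$$\lambda(f)=\int\psi_1(y)f(y)\,dy,\qquad\lambda'(f)=\int\psi_1(ay)f(y)\,dy$$
on the cone of almost everywhere positive integrable functions. Since $U$ is invariant under dilations, $\lambda$ and $\lambda'$ are positive on the same set. They also vanish on the same set, because the zeros are exactly the points outside the positive set that enter it on adding any positive multiple of $P_+$.

By (5.2) applied to $P_-$, the functional $\lambda$ takes both signs. Choose $p_\pm$ in the cone with $\lambda(p_\pm)=\pm1$. Then $\lambda'(p_++p_-)=0$, so $\lambda'(p_\pm)=\pm c$ for some $c>0$. For any $f$ in the cone, adding $|\lambda(f)|$ times one of $p_\pm$ makes $\lambda$ vanish, and hence makes $\lambda'$ vanish. It follows that $\lambda'(f)=c\lambda(f)$.

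The cone spans $L^1$, so $\psi_1(ay)=c\psi_1(y)$ almost everywhere. Comparison of $L^\infty$ norms gives $c=1$. Since $a$ was arbitrary, $\psi_1$ is almost everywhere constant on each half-line.

Write $F$ for the distribution function of $P$. We have shown that $U$ is $\{F(0)<q\}$ or $\{F(0)>q\}$ for some $q\in(0,1)$. A large translation to the right excludes the second possibility. By translation again, $T(P)>b$ if and only if $F(b)<q$. Thus $T$ is the quantile of order $q$. Equivariance under reflection forces $q=1/2$. Finally, the quantile of order $q$ satisfies (5.1) with $\psi(y)=q-1_{\{y\le\alpha\}}$. ∎

The trimmed means
$$T_\tau(P)=\frac1{1-2\tau}\int_\tau^{1-\tau}F^{-1}(s)\,ds,\qquad0<\tau<\tfrac12,$$
interpolate between Blum's two cases, the mean and the median. They are weakly continuous and affine equivariant. By Theorems 4 and 5, on the laws with positive densities each of them needs exactly two observations per level. Our last result shows that no bounded number gives a rate, even when $M$ is bounded away from $\alpha$.

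**Theorem 6.** *Let $0<\tau<1/2$ and let $k$ be finite. There are finite classes $\mathcal P_-\subset\{T_\tau<1/2\}$ and $\mathcal P_+\subset\{T_\tau>1/2\}$ of laws on $\{-1,0,1\}$ for which statements* (b) *and* (c) *of Theorem 2 both fail.*

**Proof.** Let $u$ and $v$ be the probabilities of $-1$ and $1$. In a small open disc about $(u,v)=(\tau,1/2)$,
$$(1-2\tau)\big(T_\tau-\tfrac12\big)=v-\tfrac12-\max(u-\tau,0). \tag{5.3}$$
Form the convex hull of the laws $P^k$ over the part of the disc where (5.3) is positive, and likewise over the part where it is negative. We show that these hulls meet, by an argument in the manner of Minsky and Papert [13].

If they were disjoint, proper separation in finite dimensions would give a nonzero polynomial $p(u,v)$ that is nonnegative on the first part and nonpositive on the second. Write $p=(v-\frac12)^m s(u,v)$, where $s(u,\frac12)$ is not identically zero. Consider points $(u,\frac12)$ of the disc at which $s\ne0$. At such a point with $u<\tau$, the expression (5.3) changes sign across the line $v=\frac12$, so $m$ is odd. At such a point with $u>\tau$, it is negative on both sides of the line, so $m$ is even. This is a contradiction.

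Hence a finite mixture of $k$th powers from one side equals a finite mixture from the other. Let $\mathcal P_\pm$ consist of the laws in these two mixtures. Then U$_k$ fails, and Theorem 2 applies. ∎

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[2] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 382–386.

[3] H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri, "Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size," arXiv:2602.10580 (2026).

[4] C. Kraft, "Some conditions for consistency and uniform consistency of statistical procedures," *Univ. California Publ. Statist.*, Vol. 2 (1955), pp. 125–141.

[5] W. Hoeffding and J. Wolfowitz, "Distinguishability of sets of distributions," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 700–718.

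[6] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 1115–1122.

[7] P. I. Frazier, S. G. Henderson and R. Waeber, "Probabilistic bisection converges almost as quickly as stochastic approximation," *Math. Oper. Res.*, Vol. 44 (2019), pp. 651–667.

[8] R. F. Barber, "Is distribution-free inference possible for binary regression?" *Electron. J. Stat.*, Vol. 14 (2020), pp. 3487–3524.

[9] D. Azriel, M. Mandel and Y. Rinott, "The treatment versus experimentation dilemma in dose finding studies," *J. Statist. Plann. Inference*, Vol. 141 (2011), pp. 2759–2768.

[10] I. Steinwart, C. Pasin, R. Williamson and S. Zhang, "Elicitation and identification of properties," *Proceedings of the 27th Conference on Learning Theory*, 2014, pp. 482–526.

[11] S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner, "Multi-observation elicitation," *Proceedings of the 30th Conference on Learning Theory*, 2017, pp. 449–464.

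[12] A. Shamir, "How to share a secret," *Comm. ACM*, Vol. 22 (1979), pp. 612–613.

[13] M. Minsky and S. Papert, *Perceptrons*, MIT Press, 1969.
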